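\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Split}{\textsc{Split}}
\DeclareMathOperator{\polylog}{polylog}

\title{Inferring Latent Similarities from a Multiplex Network\\
via Triples and Small Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social network records who knows whom, but not why. Abraham, Chechik,
Kempe and Slivkins modeled such a network as the unlabeled union of several
small-world graphs, each drawn from its own hidden metric. They proved that
all of the metrics can be recovered in near-linear time, with constant
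distortion and polylogarithmic additive error.

We give a simpler proof of this theorem, under the same hypotheses. It rests
on one probabilistic fact: three nodes with many common neighbors are close
to one another in a single metric. As a consequence, the metrics can be
pulled apart around each node by small vertex cuts, and the resulting pieces
can be reassembled by computing connected components.
\end{abstract}

\section{Introduction}

People form ties for many reasons: they live on the same street, work in the
same trade, or play the same sport. Each reason comes with its own notion of
distance between individuals. An observer who sees only the ties faces two
difficulties in recovering these distances. Some ties are accidents and join
people who are far apart in every sense. The others do reflect proximity,
but do not say of which kind.

Abraham, Chechik, Kempe and Slivkins~\cite{ACKS} showed that both
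difficulties can be overcome in near-linear time. This paper gives a short,
self-contained proof of their main theorem, by means of a different algorithm.

\subsection{An overview of the model}

There are $n$ nodes and a constant number $K$ of \emph{categories}. Category
$i$ spreads the nodes almost evenly over a torus of constant dimension, which
defines a metric $\D_i$. It then draws a random graph in the style of
Kleinberg~\cite{Kleinberg}, where the probability of an edge falls off
polynomially with its length. Small balls from different categories are
assumed to have few nodes in common. The algorithm sees the union of the $K$
graphs and must estimate every $\D_i$. Section~\ref{sec:prelims} has the
details.

\subsection{Algorithm and result}

\begin{theorem}[\cite{ACKS}, informal]
Suppose that small balls from different categories overlap little, and that
degrees are polylogarithmic and at least a large multiple of $K^3\log^2 n$.
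Then with high probability, all $K$ metrics can be estimated in near-linear
time, with constant distortion and polylogarithmic additive error.
\end{theorem}

Our algorithm has three stages. The first marks the triples of nodes that
have many common neighbors. The marked triples through a node $u$ define a
graph on the neighbors of $u$, and the second stage splits this graph along
small vertex cuts for as long as it can. The third stage groups the pieces,
joining two whenever they overlap substantially. There turn out to be exactly
$K$ groups, one per category.

\subsection{Discussion of the proof}

The Amoeba algorithm of~\cite{ACKS} first filters \emph{pairs} of nodes by
their number of common neighbors. It then handles the categories in turn,
each time finding a seed clique in a new category and growing it edge by edge.
The analysis of the filter sums over intersections of two families of rings.
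The growth process needs two further probabilistic lemmas, one to exclude
long edges and one, by induction on a radius, to ensure progress. The edges
are randomly partitioned to keep the stages independent. More arguments show
that a seed belongs to one category and that no category is repeated, and
finding seeds quickly takes a second filtered graph and another lemma.

Working with triples lets us do without these steps, for two reasons.

\begin{enumerate}
\item The filter is easier to analyze. The chance that a distant node is
adjacent to all of a triple is a product of three probabilities. One of them
is uniformly small, and the Cauchy--Schwarz inequality handles the other two.

\item The filter says more. The three sides of a triangle of close pairs may
be short in three different categories, whereas the sides of a marked triple
are all short in the same one. So around a node $u$, one can pass between
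categories only through the few nodes that are close to $u$ in two of them.
These nodes form a small cut.
\end{enumerate}

The resulting analysis consists of one probabilistic lemma and three short
deterministic ones, and the algorithm runs in near-linear time as it stands.
The only outside result we use is that minimum vertex cuts can be found in
polynomial time. As a by-product, the distortion in dimension $d$ drops from
$O(K^{5/d})$ to $O(K^{3/d})$.

\section{Related work}

The closest work is~\cite{ACKS}. The model and the theorem are taken from
there, as is the plan of counting common neighbors, building one graph of
short edges per category, and measuring hop distances in it. Our other
ingredients have precedents in three areas.

\subsection{Latent space reconstruction}

For a single hidden metric, common neighbors of pairs were analyzed by
Fraigniaud, Lebhar and Lotker~\cite{FLL} and by Sarkar, Chakrabarti and
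Moore~\cite{SCM}. Parthasarathy et al.~\cite{PSTW} and Kahle, Tian and
Wang~\cite{KTW} remove random shortcuts from a geometric graph, using Jaccard
indices and local clique numbers, respectively. Huang, Jiradilok and
Mossel~\cite{HJM} reconstruct a manifold from a random geometric graph. These
papers do not have to tell several metrics apart.

\subsection{Overlapping communities}

Clustering the neighborhood of every node and then combining the local
clusters is an established approach to community detection; see the DEMON
method of Coscia et al.~\cite{DEMON} and the ego-splitting framework of
Epasto, Lattanzi and Paes Leme~\cite{ELP}. Chaining dense sets through large
overlaps is the idea of clique percolation~\cite{PDFV}. Moody and
White~\cite{MW} use vertex connectivity to define cohesive social groups.
Recursive splitting along small cuts is the standard way to list highly
connected subgraphs, and our count of recursive calls is a standard one as
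well; see Wen et al.~\cite{Wen}. What we add is that these tools provably
separate the categories when they are applied to the graphs defined by triples.

\subsection{Distance labels}

To turn our graphs into distance labels, we use a hierarchy of nets. This is
the usual technique for doubling metrics~\cite{GKL,Talwar}, and a randomized
variant serves the same purpose in~\cite{ACKS}.

\section{Definitions and preliminaries}\label{sec:prelims}

Let $V$ be a set of $n$ nodes, with $n$ sufficiently large. Constants in
$O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the constants
of the model, except that we display the dependence on $K$.

\subsection{The model}

Category $i\in\{1,\dots,K\}$ places the nodes in a torus of constant
dimension $d_i$, that is, a cube with opposite faces identified. Its metric
$\D_i$ is induced by an $\ell_q$ norm, $q\ge1$. The placement has
\emph{near-uniform density}: the number of nodes in each unit cube is between
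$1$ and a constant $C_{\rm UD}$. The side of the torus is therefore
$\Theta(n^{1/d_i})$. For a point $z$ of the torus, which need not be a node,
the \emph{ball} $B_i(z,s)$ is the set of nodes within distance $s$ of $z$.

Independently for all pairs and all categories, category $i$ joins distinct
nodes $u,v$ with probability
\[
  p_i(u,v)=\min\bigl(1,\ \lambda_i\,\D_i(u,v)^{-d_i}\bigr).
\]
The union $G$ of all these edges is the \emph{multi-category social graph}.
The parameter $\lambda_i$ is written $C_{\rm sg}k_{\rm sg}$ in~\cite{ACKS},
where $k_{\rm sg}\le\polylog(n)$ is the target degree and
$C_{\rm sg}=\Theta(1/\log n)$. As there, the $\lambda_i$ agree up to constant
factors and are known up to constant factors. So we are given a number
$\lambda\le\polylog(n)$ with $\lambda\le\lambda_i\le O(\lambda)$ for all $i$.

\emph{Local Category-Disjointness} is the assumption that two balls from
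different categories, centered at nodes and of polylogarithmic radii, share
$O(\log n)$ nodes.

\subsection{Input and output}

The algorithm receives $G$, without labels on the edges, together with $K$,
$\lambda$, the dimensions, $C_{\rm UD}$, and the constant bounding
$\lambda_i/\lambda$. It must return estimates $\D'_1,\dots,\D'_K$, in any
order. An estimate has \emph{no contraction}, \emph{expansion} $\delta$ and
\emph{additive error} $a$ if
\[
  \D_i(u,v)\le\D'_i(u,v)\le\delta\,\D_i(u,v)+a\qquad\text{for all }u,v\in V.
\]
It may be represented by a \emph{spanner}, a graph on $V$ whose hop distance
is $\D'_i$ up to a given scale factor. It may also be represented by
\emph{distance labels}, such that $\D'_i(u,v)$ can be computed from the labels
of $u$ and $v$ in polylogarithmic time.

\subsection{Geometry and probability}

We use three elementary facts about balls in a category of dimension $d$.
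\begin{enumerate}
\item[(B1)] A ball of radius $s$ has $O(1+s^d)$ nodes.
\item[(B2)] If $d\le s\le\polylog(n)$, it has at least $(s/2d)^d$ nodes.
\item[(B3)] If $0<s'\le s$, it is covered by $O((s/s')^d)$ balls of radius $s'$.
\end{enumerate}
Indeed, the ball lies between concentric cubes of sides $2s/d$ and $2s$. The
outer cube is covered by $O(1+s^d)$ unit cubes, and also by
$\lceil ds/s'\rceil^d$ cubes of side $2s'/d$. The inner cube contains
$\lfloor s/d\rfloor^d$ disjoint unit cubes.

``With high probability'' means with probability at least $1-n^{-c}$, for an
arbitrary constant $c$ fixed in advance. If $Y$ is a sum of independent
indicators and $k\ge6\,\E[Y]$ is a positive integer, then a union bound over
sets of $k$ indicators gives the familiar estimate
\begin{equation}\label{eq:tail}
  \Pr[Y\ge k]\le\E[Y]^k/k!\le(e/6)^k\le2^{-k}.
\end{equation}

\section{The main result}

We prove Theorem~4.1 of~\cite{ACKS} in the following form.

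\begin{theorem}\label{thm:main}
Let $G$ be a multi-category social graph with near-uniform density and Local
Category-Disjointness, and let $\lambda\ge AK^3\log n$ for a sufficiently
large constant $A$. There is a deterministic algorithm that, with high
probability, estimates every $\D_i$ with no contraction, expansion
$O(K^{3/d_i})$, and additive error $O((K^3\lambda)^{1/d_i})\le\polylog(n)$.
It produces such estimates, as spanners or as distance labels, in time
$n\polylog(n)$.
\end{theorem}

The hypothesis on $\lambda$ is the condition
$C_{\rm sg}k_{\rm sg}=\Omega(\log n)$ of~\cite{ACKS}. There too it is assumed
with a sufficiently large constant, which is proportional to $K^3$ and
depends on the dimension.

\subsection{Overview and parameters}

Let $c_1,c_2\ge2$ be constants, to be fixed in Lemmas~\ref{lem:triples}
and~\ref{lem:components}; neither depends on $A$. Put
\[
  t=c_1K^3,\qquad r_i=\lambda^{1/d_i},\qquad R_i=(t\lambda)^{1/d_i}.
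\]
The analysis uses balls of two sizes. A \emph{cell} of category $i$ is a ball
$B_i(z,r_i/2)$ around any point $z$. Its nodes are pairwise within distance
$r_i$, so \emph{every cell is a clique of $G$}. A \emph{zone} of category $i$
is a ball $Z_i(u)=B_i(u,2R_i)$ around a node $u$.

The algorithm uses two thresholds. By (B2), we can fix an even integer
$m=\Theta(\lambda)$ such that
\begin{equation}\label{eq:big}
  |B_i(z,r_i/4)|\ge m+3\qquad\text{for all $i$ and all points $z$}.
\end{equation}
Let $L=m/(c_2t)$, and note that $K^3L\le m/2$. Since $L=\Omega(A\log n)$,
Local Category-Disjointness implies, for $A$ large enough, that
\begin{equation}\label{eq:small}
  |Z_i(u)\cap Z_j(v)|\le L\qquad\text{for all $i\ne j$ and all nodes $u,v$}.
\end{equation}

Algorithm~\ref{alg:main} builds node sets called \emph{patches}. We will see
that every cell lies in a patch and every patch lies in a zone. Then
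\eqref{eq:small} keeps patches of different categories apart, while
\eqref{eq:big} ties together those of the same category.

\begin{algorithm}[htb]
\caption{Reconstruction from triples.}\label{alg:main}
\smallskip
\textbf{Filtering stage.} Call three distinct nodes a \emph{heavy triple} if
they have at least $m$ common neighbors in $G$. For each node $u$, form its
\emph{link}: the graph on the set $N(u)$ of neighbors of $u$ in which $v,w$
are adjacent if $\{u,v,w\}$ is heavy.

\medskip
\textbf{Splitting stage.} A \emph{separation} of $X\subseteq N(u)$ is a pair
of proper subsets $X_1,X_2$ with $X_1\cup X_2=X$ and $|X_1\cap X_2|<m$, such
that each edge of the link of $u$ inside $X$ lies inside $X_1$ or inside
$X_2$. For each node $u$, call $\Split(N(u))$, where $\Split(X)$ is:
\begin{enumerate}\itemsep0pt
\item If $|X|\le m$, do nothing.
\item Otherwise, if $X$ has a separation, pick one and call $\Split(X_1)$ and
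$\Split(X_2)$.
\item Otherwise, declare $X\cup\{u\}$ a \emph{patch}.
\end{enumerate}

\textbf{Merging stage.} Call two patches \emph{adjacent} if they share more
than $L$ nodes. For each connected component of patches, output the graph on
$V$ that joins two nodes whenever some patch of the component contains both.
\smallskip
\end{algorithm}

\subsection{Filtering stage: heavy triples}

\begin{lemma}\label{lem:triples}
With high probability, $G$ has maximum degree $O(K\lambda\log n)$, and for
every heavy triple $\{u,v,w\}$ there is a category $i$ with $v,w\in Z_i(u)$.
\end{lemma}

\begin{proof}
Let $x$ be the $j$-th closest node to $u$ in category $i$, not counting $u$.
By (B1), $j=O(1+\D_i(u,x)^{d_i})$, so $p_i(u,x)\le\min(1,O(\lambda/j))$.
Summing over $j$ gives $\sum_x p_i(u,x)=O(\lambda\log n)$ and
$\sum_x p_i(u,x)^2=O(\lambda)$. The edges of $G$ are independent, and their
probabilities $p(u,x)$ satisfy $p\le\sum_ip_i$, hence $p^2\le K\sum_ip_i^2$.
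Therefore
\begin{equation}\label{eq:moments}
  \sum_x p(u,x)=O(K\lambda\log n),\qquad \sum_x p(u,x)^2=O(K^2\lambda).
\end{equation}
The degree bound follows from the first estimate, \eqref{eq:tail}, and a
union bound.

Call $x$ \emph{remote} from $u$ if $\D_i(u,x)>R_i$ for every $i$. In that
case $p(u,x)=O(K/t)$. Fix any triple $\{u,v,w\}$. By Cauchy--Schwarz and
\eqref{eq:moments}, the expected number of its common neighbors that are
remote from $u$ is at most
\[
  O(K/t)\sum_{x\notin\{u,v,w\}}p(v,x)\,p(w,x)
  =O(K^3\lambda/t)=O(\lambda/c_1).
\]
Let $Y$ count the common neighbors that are remote from at least one of
$u,v,w$. We choose $c_1$ so large that $\E[Y]\le m/12$. Different candidates
$x$ involve different edges, so \eqref{eq:tail} gives
$\Pr[Y\ge m/2]\le2^{-m/2}$. As $m=\Omega(A\log n)$, with high probability
$Y<m/2$ for all triples at once.

In that event, a heavy triple has more than $m/2$ common neighbors that are
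remote from none of $u,v,w$. Each of them lies in one of the $K^3$ sets
\[
  B_i(u,R_i)\cap B_j(v,R_j)\cap B_k(w,R_k).
\]
By \eqref{eq:small}, the sets in which $i,j,k$ are not all equal hold at most
$K^3L\le m/2$ nodes in total. So some set with $i=j=k$ is nonempty, and the
triangle inequality gives $v,w\in Z_i(u)$.
\end{proof}

From now on, we fix a graph $G$ satisfying the conclusions of
Lemma~\ref{lem:triples}. The rest of the proof is deterministic.

\subsection{Splitting stage: from links to patches}

\begin{lemma}\label{lem:patches}
Every cell is contained in a patch, and every patch is contained in a zone.
\end{lemma}

\begin{proof}
A cell $Q$ is a clique of $G$ with at least $m+3$ nodes, so all of its
triples are heavy. Pick $u\in Q$. Then $Q\setminus\{u\}$ is a clique with
more than $m$ nodes in the link of $u$. A separation leaves any clique whole
on at least one side. Following that side through the recursion, we reach a
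patch containing $Q$.

Now let $X\cup\{u\}$ be a patch produced at $u$, so that $|X|>m$ and $X$ has
no separation. By Lemma~\ref{lem:triples}, each edge of the link lies inside
one of the zones $Z_1(u),\dots,Z_K(u)$. These zones cover $X$, because a node
on no edge could be separated from the rest of $X$. Choose $i$ such that
$X_1=X\cap Z_i(u)$ has more than $m/K$ nodes, and let
$X_2=X\cap\bigcup_{j\ne i}Z_j(u)$. Then $X_1\cup X_2=X$, each edge inside $X$
lies inside $X_1$ or $X_2$, and \eqref{eq:small} gives
\[
  |X_1\cap X_2|\le KL<m/K<|X_1|.
\]
In particular $X_2\ne X$. Since $X_1,X_2$ is not a separation, we must have
$X_1=X$. Thus the patch lies in $Z_i(u)$.
\end{proof}

A patch has more than $L$ nodes, so by \eqref{eq:small} all zones containing
it are of the same category. We call this the \emph{category of the patch}.

\subsection{Merging stage: from patches to metrics}

Both remaining lemmas use the same construction. Let $z,z'$ be points at
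distance $D$ in the torus of category $i$. Cut a shortest segment between
them into $\lceil4D/r_i\rceil$ equal parts, and take the cells centered at
$z$, at the cut points, and at $z'$. We call these cells the \emph{chain}
from $z$ to $z'$. Two consecutive cells both contain the ball of radius
$r_i/4$ around either center. By \eqref{eq:big}, they share more than $m$
nodes.

\begin{lemma}\label{lem:components}
There are exactly $K$ components, each consisting of all patches of one
category.
\end{lemma}

\begin{proof}
Adjacent patches have the same category, by \eqref{eq:small}. It remains to
show that patches of category $i$ exist and are all connected.

For each cell $Q$ of category $i$, fix a patch $P(Q)\supseteq Q$. The cell
has more than $L$ nodes and lies in $Z_i(u)$ for any $u\in Q$, so $P(Q)$ has
category $i$, again by \eqref{eq:small}. Along a chain, consecutive patches
$P(Q)$ are equal or adjacent. Hence all the $P(Q)$ lie in one component.

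By (B3), a zone is covered by $O(t)$ cells of its category; we choose $c_2$
so that $c_2t$ cells suffice. An arbitrary patch of category $i$ lies in a
zone and has more than $m$ nodes. It therefore shares more than $m/(c_2t)=L$
nodes with some cell $Q$ of category $i$, and is equal or adjacent to $P(Q)$.
\end{proof}

Let $H_i$ be the graph output for the component of category $i$, and let
$h_i$ be its hop distance.

\begin{lemma}\label{lem:distances}
For all nodes $u,v$,
\[
  \frac{\D_i(u,v)}{4R_i}\le h_i(u,v)\le\frac{4\,\D_i(u,v)}{r_i}+2.
\]
\end{lemma}

\begin{proof}
Each edge of $H_i$ lies in a zone of category $i$, so its length is at most
$4R_i$. This gives the lower bound. The chain from $u$ to $v$ has at most
$4\D_i(u,v)/r_i+2$ cells. Each of them is a clique of $H_i$, and consecutive
ones intersect. This gives the upper bound.
\end{proof}

Thus $\D'_i=4R_i\,h_i$ has no contraction, expansion
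$16R_i/r_i=O(K^{3/d_i})$, and additive error $8R_i$.

If the dimensions differ, the algorithm must also decide which scale factor
$4R_i$ goes with which output graph. By Lemma~\ref{lem:distances}, a
breadth-first search tree of $H_i$ has depth $n^{1/d_i}$ up to
polylogarithmic factors. Sorting the graphs by this depth therefore matches
them with their dimensions, which determine the $R_i$.

\subsection{Efficient implementation}

\subsubsection{Computing the spanners}

Let $\Delta\le\polylog(n)$ be the maximum degree of $G$. A link has at most
$\Delta$ nodes and is built by intersecting adjacency lists. A set $X$ has a
separation exactly if, in the subgraph of the link induced by $X$, some two
nonadjacent nodes can be disconnected by deleting fewer than $m$ others. A
smallest set of nodes disconnecting a given pair can be found in polynomial
time by maximum flow~\cite{ET}. So building a link, or finding a separation,
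takes time $\Delta^{O(1)}$.

If $|X|>m$, then $\Split(X)$ involves at most $|X|-m$ calls on sets of size
greater than $m$, counting itself. This follows by induction. It is immediate
if at most one of $X_1,X_2$ has size greater than $m$, as they are proper
subsets. If both do, the count is at most
\[
  1+(|X_1|-m)+(|X_2|-m)\le|X|-m,
\]
because $|X_1|+|X_2|\le|X|+m-1$. Hence each node $u$ produces at most
$\Delta$ patches, all inside $N(u)\cup\{u\}$, in time $\Delta^{O(1)}$.

It follows that each node lies in at most $\Delta(\Delta+1)$ patches. The
merging stage only needs to compare patches with a common node. All of
Algorithm~\ref{alg:main} thus takes time $n\polylog(n)$, and the graphs $H_i$
have polylogarithmic degrees.

\subsubsection{Computing the distance labels}

Fix a category and drop the index $i$. For each scale $s=4,8,16,\dots$ up to
$2n$, start with all nodes unmarked. While there is an unmarked node $b$,
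make it a \emph{beacon} and search $H$ from $b$ to depth $2s$. Add
$(b,h(b,v))$ to the label of each node $v$ reached, and mark $v$ if
$h(b,v)\le s$.

Beacons of scale $s$ are more than $s$ hops apart. By
Lemma~\ref{lem:distances}, their distances exceed $(s-2)r/4\ge sr/8$, and
those that reach a given node $v$ lie in $B(v,8sR)$. By (B3), this ball is
covered by $O(t)$ balls of radius $sr/16$, each holding at most one beacon.
So each node is reached $O(t)$ times per scale. The labels have $O(t\log n)$
entries and take time $n\polylog(n)$ to build.

For $u\ne v$, let $g(u,v)$ be the minimum of $h(b,u)+h(b,v)$ over the beacons
$b$ in both labels. Take the smallest scale $s\ge h(u,v)$, so that
$s\le4h(u,v)$. Some beacon of this scale is within $s$ hops of $u$, and hence
within $s+h(u,v)\le2s$ hops of $v$. Consequently
\[
  h(u,v)\le g(u,v)\le2s+h(u,v)\le9\,h(u,v).
\]
The estimate $4R\,g$ therefore has the guarantees of $4R\,h$, up to a factor
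of $9$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}

Once common neighbors are counted for triples, separating the categories of a
multiplex network reduces to local vertex cuts and one computation of
connected components. The proof uses Local Category-Disjointness only through
\eqref{eq:small}. It thus tolerates overlaps of up to a small constant times
$\lambda/K^3$, and needs them bounded only at the radii $2R_i$.

The argument does rely on cells being large cliques, so it says nothing about
networks of constant degree. It also needs \eqref{eq:small} everywhere, since
a single violation could merge two components. Extensions in both directions
were proposed in~\cite{ACKS}, and we do not address them here.

\begin{thebibliography}{99}\small

\bibitem{ACKS}
I.~Abraham, S.~Chechik, D.~Kempe and A.~Slivkins,
\emph{Low-distortion inference of latent similarities from a multiplex social
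network}, SIAM J. Comput. 44 (2015). Extended abstract in SODA 2013;
arXiv:1202.0922.

\bibitem{DEMON}
M.~Coscia, G.~Rossetti, F.~Giannotti and D.~Pedreschi,
\emph{DEMON: a local-first discovery method for overlapping communities},
KDD 2012, pp.~615--623.

\bibitem{ELP}
A.~Epasto, S.~Lattanzi and R.~Paes Leme,
\emph{Ego-splitting framework: from non-overlapping to overlapping clusters},
KDD 2017.

\bibitem{ET}
S.~Even and R.~E. Tarjan,
\emph{Network flow and testing graph connectivity},
SIAM J. Comput. 4 (1975), pp.~507--518.

\bibitem{FLL}
P.~Fraigniaud, E.~Lebhar and Z.~Lotker,
\emph{Recovering the long-range links in augmented graphs},
Theoret. Comput. Sci. 411 (2010).

\bibitem{GKL}
A.~Gupta, R.~Krauthgamer and J.~R. Lee,
\emph{Bounded geometries, fractals, and low-distortion embeddings}, FOCS 2003.

\bibitem{HJM}
H.~Huang, P.~Jiradilok and E.~Mossel,
\emph{Reconstructing the geometry of random geometric graphs},
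arXiv:2402.09591.

\bibitem{KTW}
M.~Kahle, M.~Tian and Y.~Wang,
\emph{Local cliques in ER-perturbed random geometric graphs},
arXiv:1810.08383.

\bibitem{Kleinberg}
J.~Kleinberg,
\emph{The small-world phenomenon: an algorithmic perspective}, STOC 2000.

\bibitem{MW}
J.~Moody and D.~R. White,
\emph{Structural cohesion and embeddedness: a hierarchical concept of social
groups}, Amer. Sociol. Rev. 68 (2003), pp.~103--127.

\bibitem{PDFV}
G.~Palla, I.~Der\'enyi, I.~Farkas and T.~Vicsek,
\emph{Uncovering the overlapping community structure of complex networks in
nature and society}, Nature 435 (2005), pp.~814--818.

\bibitem{PSTW}
S.~Parthasarathy, D.~Sivakoff, M.~Tian and Y.~Wang,
\emph{A quest to unravel the metric structure behind perturbed networks},
arXiv:1703.05475.

\bibitem{SCM}
P.~Sarkar, D.~Chakrabarti and A.~W. Moore,
\emph{Theoretical justification of popular link prediction heuristics},
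COLT 2010.

\bibitem{Talwar}
K.~Talwar,
\emph{Bypassing the embedding: algorithms for low dimensional metrics},
STOC 2004.

\bibitem{Wen}
D.~Wen, L.~Qin, X.~Lin, Y.~Zhang and L.~Chang,
\emph{Enumerating $k$-vertex connected components in large graphs},
arXiv:1703.08668.

\end{thebibliography}

\appendix
\section{Important notation}

\begin{tabular}{l|l}
$V$, $n$, $G$ & the nodes, their number, and the observed graph\\
$K$, $d_i$, $\D_i$ & the number of categories; dimension and metric of category $i$\\
$\lambda$ & known lower bound on the $\lambda_i$, tight up to a constant factor\\
$t$, $r_i$, $R_i$ & $t=c_1K^3$, \ $r_i=\lambda^{1/d_i}$, \ $R_i=(t\lambda)^{1/d_i}$\\
cell, zone & $B_i(z,r_i/2)$ for a point $z$; \ $Z_i(u)=B_i(u,2R_i)$ for a node $u$\\
$m$ & threshold for heavy triples and for cuts, $\Theta(\lambda)$\\
$L$ & threshold for merging patches, $m/(c_2t)$\\
$H_i$, $h_i$ & the spanner for category $i$ and its hop distance
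\end{tabular}

\end{document}
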